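# Preprocessing in Stochastic Programming: A Dichotomy for the Feasibility Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wallace and Wets asked how to choose the scenarios on which second-stage feasibility is checked. We answer this for recourse problems assembled freely from transportation arcs, a slack node, and a fixed finite list of polyhedral devices and independent bounded random sources. The number of commodities is arbitrary, and the test must be valid for every vector of first-stage flows. A sign test on the list separates two cases. In the first, a number of scenarios depending only on the list suffices for every network, and we determine the least such number. In the second, some networks with $k$ random elements need $2^k$ scenarios, the check is coNP-complete, and the induced constraints can require superpolynomially many inequalities even with auxiliary variables. For ordinary linear activities, with random flows of every commodity acting on single nodes, the first case consists exactly of generalized networks. With three stages, pure uncapacitated networks already show all the difficulties of the second case.

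*Subject classifications:* Programming, stochastic: induced constraints. Networks: feasibility, computational complexity.

---

A plan that is fixed before supplies and demands are known must leave room for a feasible response to each of their outcomes. By convexity it is enough to examine the extreme outcomes, but $k$ independent random quantities produce at least $2^k$ of them. One would like to select a few in advance and use them for every plan the solution procedure proposes.

Wallace and Wets [17] call such a selection FSET, and single out its determination as a major unanswered question. Building on Wets [18], they fix a random variable at one of its bounds whenever feasibility is monotone in it. In an uncapacitated network this disposes of the random nodes that have a directed path to or from the slack node. If $p$ random nodes remain, $2^p$ scenarios are checked. Their alternative is to generate the facets of the recourse cone, and these can also be exponentially many.

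For a general recourse matrix with independent interval right-hand sides, Rohn gave an exponential test [13] and proved NP-hardness [14]. For networks, Atamtürk and Zhang [2] and Minoux [12] proved hardness when additional constraints tie the demands together. On the positive side, upper and lower requirements on a flow can often be treated separately, as in Fulkerson's supply-demand theorem [4]. Vuffray, Misra and Chertkov [16] reduce robust feasibility of dissipative networks to two extreme cases. Long, Qi and Zhang [9] characterize the linear recourse problems whose cost is supermodular. To our knowledge, it has not been determined which kinds of recourse admit a short feasibility test.

We give such a classification in terms of the building blocks a model may use. This form of question comes from Schaefer [15]; see Bodirsky, Mamino and Viola [3] for piecewise linear problems. Sections 1 and 2 construct the test. Sections 3 and 4 show that it cannot be improved, and that when it fails, neither a short test nor a short system of induced constraints exists in general. The result is Theorem 10. Section 5 treats special cases. Among them is the fact that two scenarios suffice in pure networks with independent random nodes, which also follows directly from Gale's theorem [6] and which we do not claim as new. Section 6 treats three stages.

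A **technology** $\mathcal T$ consists of a nonempty finite set $\mathcal C$ of commodities and finite lists of devices and sources. Each device or source has ports $1,\dots,p$, and port $i$ carries a commodity $c(i)$.

- A **device** is a nonempty rational polyhedron $P\subseteq\mathbb R^p$. Its points are the amounts it can withdraw through its ports, a negative amount being a delivery.
- A **source** is a nonempty rational polytope $Z\subseteq\mathbb R^p$, the convex hull of the support of a random vector of supplies.

A **network over $\mathcal T$** has a node set $\mathcal N$, each node carrying one commodity. It also has a slack node, which has no balance equation. Uncapacitated arcs may join two nodes of the same commodity, or a node and the slack node. The network may contain any number of copies of the devices and sources, each scaled by a size $s>0$. Every port is attached to a node of its commodity or to the slack node. The *size of the network* is its total number of nodes, arcs and copies.

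Let $E$ be the node-arc incidence matrix without the slack row, with $+1$ at the tail of each arc. For each copy, let $J$ be the matrix that adds up port amounts at the nodes of $\mathcal N$. The external flows that can be balanced form the polyhedron

$$K=\operatorname{pos}E+\sum_u s_uJ_uP_u ,$$

where $u$ runs over the copies of devices and $\operatorname{pos}E=\{Ef\mid f\ge0\}$.

The copies of sources are independent. A **scenario** is therefore any $b=(b_1,\dots,b_k)$ with $b_j\in Z_j$, and it supplies $Hb=\sum_j s_jJ_jb_j$. The vector $x\in\mathbb R^{\mathcal N}$ collects the fixed external flows and the effect of the first-stage decision. The induced constraints describe

$$X=\{x\mid x+Hb\in K\text{ for every scenario }b\}.$$

A finite set $F$ of scenarios is a **test set** if every $x$ with $x+Hb\in K$ for all $b\in F$ belongs to $X$.

Throughout, $\sigma_P(\pi)=\sup\{\pi z\mid z\in P\}$ and $t^+=\max(t,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\mathcal T$.

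## 1. Classes of Prices

In this section we split each inequality for $K$ into parts with a predictable sign pattern.

A **signed commodity** is a pair $(c,\epsilon)$ with $c\in\mathcal C$ and $\epsilon=\pm1$. Let $\pi$ be a vector of prices on ports or on nodes. Its **signature** is the set of pairs $(c(i),\operatorname{sign}\pi_i)$ with $\pi_i\ne0$. For a set $\gamma$ of signed commodities, $\pi^\gamma$ keeps the entries whose pair lies in $\gamma$ and is zero elsewhere.

For a device $P$ and $\epsilon\in\{-1,1\}^p$, put

$$P_\epsilon=P+\{z\mid \epsilon_iz_i\le0\text{ for all }i\}.$$

This polyhedron has full dimension. Its support function equals $\sigma_P$ on the orthant $\{\pi\mid\epsilon_i\pi_i\ge0\text{ for all }i\}$ and is $+\infty$ elsewhere.

**Definition.** An **elementary price** of $P$ is an outer normal of a facet of some $P_\epsilon$. The **classes** of $\mathcal T$ are the parts of the finest partition of the signed commodities in which the signature of every elementary price lies within one part.

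**Proposition 1.** *A partition $\Gamma$ of the signed commodities satisfies*

$$\sigma_P(\pi)=\sum_{\gamma\in\Gamma}\sigma_P(\pi^\gamma)\quad\text{for all devices }P\text{ and all }\pi \tag{1}$$

*if and only if each of its parts is a union of classes.*

**Proof.** Suppose the parts are unions of classes. Subadditivity gives "$\le$" in (1), so we may assume that $\sigma_P(\pi)$ is finite. Choose $\epsilon$ with $\epsilon_i\pi_i\ge0$ for all $i$. Linear programming duality for $P_\epsilon$ gives elementary prices $\pi^1,\dots,\pi^r$ in the same orthant with

$$\pi=\sum_l\pi^l,\qquad \sigma_P(\pi)=\sum_l\sigma_P(\pi^l).$$

There is no cancellation in the first sum. Hence the $\pi^l$ whose signatures lie in $\gamma$ add up to $\pi^\gamma$. Subadditivity within each group gives "$\ge$" in (1).

Conversely, assume (1), and let $\pi$ be a facet normal of $P_\epsilon$. The inequalities $\pi^\gamma z\le\sigma_P(\pi^\gamma)$ are valid for $P_\epsilon$ and add up to the facet inequality. Each is therefore tight on the facet, so each $\pi^\gamma$ is a multiple of $\pi$. Their supports are disjoint, so only one is nonzero. ■

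The same splitting holds for an entire network.

**Proposition 2.** *In any network over $\mathcal T$, we have $\beta\in K$ if and only if $\pi\beta\le\sigma_K(\pi)$ for every $\pi$ whose signature lies in one class.*

**Proof.** Only sufficiency needs proof. Give the slack node price zero, and take any $\pi$ with $\sigma_K(\pi)$ finite. Then $\pi_i\le\pi_j$ on every arc $(i,j)$, and

$$\sigma_K(\pi)=\sum_us_u\sigma_{P_u}(\pi J_u).$$

On the nodes of one commodity, passing from $\pi$ to $\pi^\gamma$ applies one of the maps $0$, $t$, $\max(t,0)$, $\min(t,0)$. These maps are nondecreasing and fix zero, so $\pi^\gamma$ also satisfies the arc inequalities. Ports are attached to nodes of their own commodity, so $(\pi J_u)^\gamma=\pi^\gamma J_u$.

By (1), $\sigma_K(\pi)=\sum_\gamma\sigma_K(\pi^\gamma)$, the sum being over the classes. Adding the assumed inequalities gives $\pi\beta\le\sigma_K(\pi)$. Since $K$ is closed and convex, $\beta\in K$. ■

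## 2. Building the Test Set

We now look for one scenario that is least favorable for all prices in a class.

A **signed port** of a source $Z$ is a pair $(i,\epsilon)$. It belongs to the class containing $(c(i),\epsilon)$. A point $z\in Z$ is **extreme for** $(i,\epsilon)$ if it maximizes $\epsilon z_i$ over $Z$.

A **profile** chooses one point from each source in the list. In any network it defines a scenario, obtained by giving that point to every copy of the source.

**Definition.** A profile is **worst for** a class $\gamma$ if each chosen point is extreme for all signed ports of its source that belong to $\gamma$. The technology is **regular** if every class has a worst profile. In that case $N(\mathcal T)$ is the least number of profiles that include a worst one for every class.

Clearly $N(\mathcal T)\le2|\mathcal C|$. The chosen points can be taken to be vertices, since common maximizers of linear functions form a face.

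**Proposition 3.** *A finite set of profiles that includes a worst one for every class is a test set for every network over $\mathcal T$.*

**Proof.** Suppose $x$ passes the test, and let $b$ be any scenario. Let $\pi$ have its signature in a class $\gamma$, and let $b^*$ be the scenario of a worst profile for $\gamma$. In

$$\pi Hb=\sum_j\sum_i s_j(\pi J_j)_i\,b_j(i),$$

every term is maximized by $b^*$. Hence $\pi(x+Hb)\le\pi(x+Hb^*)\le\sigma_K(\pi)$. Proposition 2 gives $x+Hb\in K$. ■

The following procedure decides regularity. For a regular technology it returns at most $2|\mathcal C|$ profiles.

```
procedure MakeTestSet(FSET: set of profiles; regular: boolean);
begin
  put each signed commodity in a class of its own;
  for all devices P and all elementary prices π of P do
    merge the classes that meet the signature of π;
  FSET := ∅; regular := true;
  for all classes γ do
    if some profile is worst for γ then add one to FSET
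    else regular := false;
end;
```

Reaching $N(\mathcal T)$ profiles is a finite covering problem on the classes. The work can be exponential in the description of $\mathcal T$, but it does not involve the network.

To obtain relatively complete recourse, one adds to the first stage one copy of the second-stage constraints for each profile. No facet of $K$ has to be generated.

## 3. Pools

For the converse we need subnetworks in which the commodities of one class can be exchanged at fixed rates.

**Definition.** Consider a network without sources, with fixed external flows $x^0$. Some of its nodes, called terminals, have weights $a(t)\ne0$. The **load** of additional external flows $w$ at the terminals is $\sum_ta(t)w(t)$. The network is a **pool of range $M>0$** if

1. whenever $x^0+w\in K$, the load is at most zero;
2. whenever the load is at most zero and $|w(t)|\le M$ for all $t$, we have $x^0+w\in K$.

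The signed commodity of terminal $t$ is $(c(t),\operatorname{sign}a(t))$.

Multiplying $x^0$ and all sizes by $\lambda>0$ multiplies the range by $\lambda$. The weights may also be multiplied by any common positive number.

**Proposition 4.** *Every class $\gamma$ has a pool with rational data and with exactly one terminal for each signed commodity in $\gamma$.*

**Proof.** A single node with an arc from the slack node is a pool with weight $1$. Reversing the arc gives a pool with weight $-1$.

Next let $\pi$ be a rational facet normal of $P_\epsilon$. Attach $P$ to new nodes, one for each port. Add an arc from the slack node to node $i$ if $\epsilon_i=1$, and the opposite arc if $\epsilon_i=-1$. This network has $K=P_\epsilon$. Choose a rational $x^0$ in the relative interior of the facet. Near $x^0$, the facet inequality is the only constraint. We thus have a pool whose terminals are the nodes with $\pi_i\ne0$, with weights $\pi_i$.

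Two pools that have terminals of the same signed commodity can be joined. Rescale the weights to agree at these terminals, identify them as one node $t$, and add their fixed flows. A vector $w$ is now feasible exactly when $w(t)$ can be split between the two pools so that both are feasible. Adding their load inequalities proves property 1. For property 2, split $w(t)$ so that the first pool has load zero. The second then has the total load. If $w$ is small enough, both pools are within range.

Start with a one-node pool for a member of $\gamma$. As long as the terminals do not represent all of $\gamma$, the definition of the classes provides an elementary price whose signature contains both a represented and an unrepresented member. Join its pool to the present one. At the end, keep one terminal for each member of $\gamma$ and treat the others as ordinary nodes. ■

Fix such a pool for each class. Take $n$ copies of these pools, numbered $v=1,\dots,n$, and $k$ copies of sources, each of size one. Assign some of the signed ports of these copies to pools of the corresponding classes.

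Let $[m_{ji}-\rho_{ji},\,m_{ji}+\rho_{ji}]$ be the range of $b_j(i)$. The **shortfall** of pool $v$ is

$$g_v(b)=\sum |a|\,\Bigl[\rho_{ji}-\bigl(\epsilon\,(b_j(i)-m_{ji})\bigr)^+\Bigr].$$

The sum is over the signed ports $(i,\epsilon)$, of all copies $j$, that are assigned to $v$, and $a$ is the weight of the terminal for $(c(i),\epsilon)$. Each term is nonnegative. It vanishes exactly when $b_j$ is extreme for $(i,\epsilon)$.

**Proposition 5.** *(a) There are a network of size $O(n+k)$ and an affine map $x(y)$ such that, for all $y\in[0,1]^n$ and all scenarios $b$,*

$$x(y)+Hb\in K\iff y_v\le g_v(b)\text{ for all }v.$$

*(b) If all the pools belong to one class, there are a network of size $O(n+k)$ and an affine map $x(y,y_0)$ such that, for all $y\in[0,1]^n$, $y_0\in[0,n]$ and $b$,*

$$x(y,y_0)+Hb\in K\iff \phi(y,b):=\sum_v\bigl(y_v-g_v(b)\bigr)^+\le y_0.$$

*For fixed $\mathcal T$, both constructions take polynomial time.*

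**Proof.** Attach port $i$ of copy $j$ to a new node with fixed external flow $-m_{ji}$, and give this node two arcs.

- An outgoing arc leads to the terminal $(c(i),+1)$ of the pool to which $(i,+1)$ is assigned.
- An incoming arc comes from the terminal $(c(i),-1)$ of the pool to which $(i,-1)$ is assigned.

For an unassigned signed port, use the slack node instead.

The flows $f_{+1}$ and $f_{-1}$ on these arcs must satisfy $f_{+1}-f_{-1}=b_j(i)-m_{ji}$. Thus

$$f_\epsilon\ge\bigl(\epsilon(b_j(i)-m_{ji})\bigr)^+,$$

and both bounds can be attained together. For either sign, the flow $f_\epsilon$ adds $|a|f_\epsilon$ to the load of its pool.

Let $R_v$ be the sum of $|a|\rho_{ji}$ over the signed ports assigned to $v$. At one terminal $t$ of pool $v$, add the external flow $(y_v-R_v)/a(t)$. The load of pool $v$ is then at least $y_v-g_v(b)$, and equality can be attained for all $v$ at once. The terminal flows that attain it are $O(n+k)$. Scale the pools to a range of that order. The two properties of a pool now give (a).

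For (b), add one more copy of the pool, the reserve, with an external flow that contributes $-y_0$ to its load. Fix a member $(c,\epsilon)$ of the class. Join its terminal in each pool $v$ to its terminal in the reserve by an arc. The arc is directed toward the reserve if $\epsilon=1$ and away from it if $\epsilon=-1$.

These arcs move any nonnegative amount of load from pool $v$ to the reserve. Pool $v$ must move at least $(y_v-g_v(b))^+$, and this amount suffices. The reserve can accept a total of at most $y_0$. The terminal flows needed are again $O(n+k)$, which proves (b). ■

## 4. Limits on the Check for Feasibility

We first show that Section 2 is optimal for regular technologies.

**Proposition 6.** *If $\mathcal T$ is regular, some network over $\mathcal T$ has no test set with fewer than $N(\mathcal T)$ scenarios.*

**Proof.** Use Proposition 5(a) with one pool for each class and one copy of each source. Assign every signed port to the pool of its class. Scenarios are now the same as profiles, and $g_\gamma(b)=0$ exactly when $b$ is worst for $\gamma$.

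Suppose a finite set $F$ contains no worst profile for $\gamma$. Choose $y_\gamma\in(0,1]$ with $y_\gamma\le g_\gamma(b)$ for all $b\in F$, and set the other entries of $y$ to zero. Then $x(y)$ passes every test in $F$, but fails at a worst profile for $\gamma$. So $F$ is not a test set. ■

For the next three propositions, assume that $\mathcal T$ is not regular. Then there are a class $\gamma$ and a source $Z$ such that no point of $Z$ is extreme for all its signed ports in $\gamma$.

Take a minimal set $I$ of these signed ports that has no common extreme point. It has at least two members, so we can split it into nonempty sets $I'$ and $I''$. Let $g'$ and $g''$ be their shortfalls, as functions on $Z$. By minimality each has a zero. They have no common zero, so $g'+g''$ has a positive minimum, which is rational. After rescaling the weights,

$$\min_Zg'=\min_Zg''=0,\qquad \min_Z\,(g'+g'')=1. \tag{2}$$

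Let $G$ be a simple graph with $n$ vertices and $k$ edges. Take one pool of class $\gamma$ for each vertex and one copy of $Z$ for each edge. For each edge, assign $I'$ to one end and $I''$ to the other. We call the result of Proposition 5(b) the **network of $G$**.

**Proposition 7.** *If $G$ consists of $k$ disjoint edges, every test set of its network has at least $2^k$ scenarios.*

**Proof.** Let $S$ contain one end of each edge, and let $y$ be its indicator vector. Then $\phi(y,b)\le k$, with equality exactly when $g_v(b)=0$ for all $v\in S$. By (2), some scenario attains equality.

A test set $F$ must contain such a scenario. Otherwise a value of $y_0$ slightly below $k$ would pass all tests, although $x(y,y_0)\notin X$. By (2), no scenario has zero shortfall at both ends of an edge. The $2^k$ choices of $S$ therefore require different scenarios. ■

A shorter test can be wrong by a wide margin. By (2), $(1-g')^++(1-g'')^+\le1$. For fixed $b$ and uniformly random $S$, the quantity $\phi(y,b)$ is thus a sum of $k$ independent terms in $[0,1]$, with total mean at most $k/2$. Let $0<\delta<1/2$. By Hoeffding's inequality [8], it exceeds $(1/2+\delta)k$ with probability at most $e^{-2\delta^2k}$. So for any $F$ with $|F|<e^{2\delta^2k}$ there is an $S$ for which $F$ approves a reserve of $(1/2+\delta)k$, although $k$ is required.

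**Proposition 8.** *In the network of any graph $G$, for $y\in[0,1]^n$ and $y_0\in[0,n]$, we have $x(y,y_0)\in X$ if and only if $\sum_{v\in S}y_v\le y_0$ for every stable set $S$ of $G$. Deciding whether $x\in X$, for a rational network over $\mathcal T$ and rational $x$, is coNP-complete.*

**Proof.** Let $e(S)$ be the number of edges with both ends in $S$. The copies of $Z$ vary independently, so (2) gives

$$\max_b\phi(y,b)=\max_S\Bigl[\sum_{v\in S}y_v-\min_b\sum_{v\in S}g_v(b)\Bigr]=\max_S\Bigl[\sum_{v\in S}y_v-e(S)\Bigr],$$

where $S$ runs over all vertex sets. Since $y_v\le1$, removing an end of an edge inside $S$ does not decrease the last expression. The maximum is therefore attained at a stable set.

With all $y_v=1$, the question is whether $G$ has no stable set larger than $y_0$, which is coNP-complete. For membership in coNP, note that if $x\notin X$, then by convexity some scenario made up of vertices is infeasible. Linear programming verifies this. ■

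One might still hope to describe $X$ compactly without scenarios. Let $\operatorname{xc}(Q)$ be the least number of inequalities in a linear system whose projection is $Q$, with any number of auxiliary variables and equations. We use three known facts.

- Let $\operatorname{STAB}(G)$ be the convex hull of the indicator vectors of stable sets, and let $A(G)=\{y\ge0\mid uy\le1\text{ for all }u\in\operatorname{STAB}(G)\}$. Then $\operatorname{STAB}(G)=\{u\ge0\mid uy\le1\text{ for all }y\in A(G)\}$ (Fulkerson [5]).
- For a nonempty polyhedron $Q$, the set $\{u\mid uy\le1\text{ for all }y\in Q\}$ has $\operatorname{xc}$ at most $\operatorname{xc}(Q)+1$ (Martin [11]; see [1, Lemma 5]).
- There is an infinite family of bounded-degree graphs $G$ on $n$ vertices with $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{\Omega(n/\log n)}$ (Göös, Jain and Watson [7]).

**Proposition 9.** *For infinitely many $n$ there is a network over $\mathcal T$ of size $O(n)$ with $\operatorname{xc}(X)\ge2^{\Omega(n/\log n)}$.*

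**Proof.** Take the network of a graph from the third fact. By Proposition 8,

$$A(G)=\{y\in[0,1]^n\mid x(y,1)\in X\}.$$

Hence $\operatorname{xc}(A(G))\le\operatorname{xc}(X)+2n$. The first two facts give $\operatorname{xc}(\operatorname{STAB}(G))\le\operatorname{xc}(X)+3n+1$. ■

Propositions 3 and 6–9 together give the main result.

**Theorem 10.** *Let $\mathcal T$ be a technology.*

*(i) If $\mathcal T$ is regular, the same $N(\mathcal T)\le2|\mathcal C|$ profiles form a test set for every network over $\mathcal T$, and some network has no smaller test set. The set $X$ is described by $N(\mathcal T)$ copies of the second-stage constraints, and for rational data membership in $X$ can be decided in polynomial time.*

*(ii) If $\mathcal T$ is not regular, then for every $k$ some network of size $O(k)$ with $k$ copies of one source needs at least $2^k$ test scenarios. Membership in $X$ is coNP-complete. For infinitely many $n$, some network of size $O(n)$ has $\operatorname{xc}(X)\ge2^{\Omega(n/\log n)}$.*

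The theorem concerns all networks over a technology. An individual network over an irregular technology may have a small test set, but finding the smallest is NP-hard. To see this, take the vertices of a graph $G$ as nodes, each with an arc from the slack node. Put a random transfer $(t,-t)$, $0\le t\le1$, on each edge. Then $K=\{\beta\le0\}$, and a set of scenarios is a test set exactly when it maximizes the supply at every node. A group of nodes can be served by one scenario exactly when it is stable. The smallest test set therefore has as many members as the chromatic number of $G$.

## 5. Special Cases

This section applies the sign test to familiar recourse problems. We write $\pi\vee0$ and $\pi\wedge0$ for the componentwise maximum and minimum with zero.

**Proposition 11.** *Suppose each source has a componentwise greatest point and a componentwise least point, and each device satisfies*

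$$\sigma_P(\pi)=\sigma_P(\pi\vee0)+\sigma_P(\pi\wedge0)\quad\text{for all }\pi. \tag{3}$$

*Then the greatest and the least scenario form a test set.*

**Proof.** By Proposition 1, all members of a class have the same sign. The greatest profile is worst for the positive classes and the least profile for the negative ones. Apply Proposition 3. ■

The following devices satisfy (3), and may be mixed freely.

- *Arcs with bounds and a gain $\mu>0$*, that is, $P=\{(f,-\mu f)\mid l\le f\le u\}$. Here $\sigma_P$ is a positively homogeneous function of $\pi_1-\mu\pi_2$. If $\pi_1$ and $\pi_2$ have opposite signs, then $\pi_1$ and $-\mu\pi_2$ have the same sign, and (3) follows.
- *Outlets with joint capacities*, that is, $P\subseteq\mathbb R^p_+$ such that $0\le z'\le z\in P$ implies $z'\in P$. Here $\sigma_P(\pi)=\sigma_P(\pi\vee0)$.
- *Processes with free disposal at every port*, that is, $P=P+\mathbb R^p_+$. Here both sides of (3) are infinite unless $\pi\le0$.

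In particular, the $2^p$ scenarios left by [17, Theorem 25] can always be replaced by at most two.

Next consider a recourse matrix whose columns follow given patterns. An **activity** is a device $\{\lambda h\mid\lambda\ge0\}$, where $h$ has no zero entry.

**Theorem 12.** *Suppose all devices are activities, and the sources are nondegenerate intervals with one port, at least one for each commodity. Then $\mathcal T$ is regular if and only if both of the following hold:*

- *every activity has at most two ports;*
- *there are signs $\theta(c)$ such that $\theta(c(1))h_1$ and $\theta(c(2))h_2$ have opposite signs for every activity with two ports.*

*In that case two scenarios suffice. Otherwise the conclusions of Theorem 10(ii) hold even for networks without arcs.*

The condition says that the recourse matrix is that of a generalized network after the rows of some commodities have been negated.

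**Proof.** With these sources, regularity means that no class contains both signs of a commodity.

The elementary prices of an activity are the extreme rays of the intersections of $\{\pi\mid\pi h\le0\}$ with the orthants. Those with more than one nonzero entry are exactly the vectors with two nonzero entries and $\pi_ih_i=-\pi_jh_j$. Write $[i,\epsilon]$ for $(c(i),\epsilon\operatorname{sign}h_i)$. The classes are then generated by joining $[i,\epsilon]$ to $[j,-\epsilon]$, for all $i\ne j$ and both signs $\epsilon$.

Three ports give the chain $[1,+1],[2,-1],[3,+1],[1,-1]$, so regularity fails. Assume therefore that every activity has at most two ports. Reversing all signs permutes the classes. If $\mathcal T$ is regular, no class is its own reverse. Choose one class from each reversed pair, and let $\theta(c)$ be the sign with which $c$ occurs in a chosen class. The joining rule gives the required condition on $\theta$.

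Conversely, given $\theta$, the set of pairs $(c,\theta(c))$ and its complement are unions of classes. Each has a worst profile, so $\mathcal T$ is regular and two scenarios suffice.

It remains to remove the arcs in the irregular case. The class $\gamma$ used in Section 4 has more than one member. Every arc in those networks therefore carries a commodity that occurs in an activity with at least two ports. Also, the arc flows needed in Proposition 5 are $O(n+k)$. For arcs inside a pool, this follows by fixing a solution at each vertex of the polytope in property 2 and taking convex combinations. So arcs of sufficiently large finite capacity will do.

To imitate such an arc from $i$ to $j$, take two copies of an activity $h$ whose port 1 carries the commodity. Attach port 1 of the first copy to $i$ and port 1 of the second to $j$. Attach port 2 of both to a new node with external flow $Uh_2$, and all other ports to the slack node. The two levels then satisfy $\lambda+\lambda'=U$. Add the external flow $Uh_1$ at $j$ if $h_1>0$, and at $i$ if $h_1<0$. The net effect is an arbitrary flow between $0$ and $U|h_1|$ from $i$ to $j$. ■

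For devices that conserve a single commodity, the dividing line is submodularity.

**Proposition 13.** *Suppose there is one commodity, the only source is a nondegenerate interval with one port, and every device is a polytope on which $\sum_iz_i=0$. Then $\mathcal T$ is regular if and only if every device is the base polytope of a submodular function.*

**Proof.** Regularity means that the two signs form different classes. By Proposition 1 this is equivalent to (3).

Put $r(S)=\sigma_P(1_S)$. Adding a constant to all entries of $\pi$ leaves $\sigma_P(\pi)$ unchanged. Subtract the second largest distinct value of $\pi$, apply (3), and use induction on the number of distinct values. This gives

$$\sigma_P(\pi)=\int_{-\infty}^{\infty}r(\{i\mid\pi_i>t\})\,dt. \tag{4}$$

Conversely, (4) implies (3) by splitting the integral at zero.

The right side of (4) is convex exactly when $r$ is submodular, and it is then the support function of the base polytope of $r$ (Lovász [10]). So (4) holds exactly for base polytopes. ■

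Table I lists some consequences.

**Table I. Worst-Case Size of a Smallest Test Set with $k$ Random Elements ($k$ Large)**

| Devices in addition to arcs | Random elements | Scenarios |
|---|---|---|
| None, or arcs with bounds and gains | Intervals at single nodes | $2$ |
| An activity with three ports | Intervals at single nodes | $2^k$ |
| An arc shared by two commodities | Intervals at single nodes | $2^k$ |
| None, one commodity | Transfers between two nodes | $2^k$ |
| None, $q\ge2$ commodities | Transfers between any two different commodities | $q$ |

In all rows the sources are segments, so $2^k$ scenarios always suffice. The first two rows follow from Propositions 6 and 11 and Theorem 12.

For the shared arc, $\sigma_P(\pi)=\max(0,\pi_1-\pi_2,\pi_3-\pi_4)$. Applying (1) to $(1,0,1,0)$ and $(1,0,0,-1)$ shows that both signs of the second commodity lie in one class. In the fourth row, no transfer maximizes the supply at both of its ports.

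In the last row every class is a single signed commodity. Two classes of the same sign need different profiles, while $(c,+1)$ and $(c',-1)$ can share one whenever $c\ne c'$. Hence $N(\mathcal T)=q$.

## 6. Three Stages

We finally show that the short test does not survive one more stage, even with one commodity and no devices.

In a **three-stage network**, each node and each arc belongs to stage 2 or stage 3. An arc of stage 2 starts at a node of stage 2 or at the slack node. Each end of an arc of stage 3 is a node of stage 3 or the slack node. All arcs are uncapacitated. The random variables are independent, each takes two values, and each acts on one node.

After $x$ is chosen, the random flows $b'$ at the nodes of stage 2 are observed, and the flows on the arcs of stage 2 are fixed. Then the random flows $b''$ of stage 3 are observed, and the remaining flows are fixed. Call $x$ *feasible for $b'$* if some choice in stage 2 can be completed for every $b''$. The set $X$ and test sets of values of $b'$ are defined as before.

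**Theorem 14.** *For every $k$, some three-stage network of size $O(k)$, with $k$ random variables in stage 2, needs all $2^k$ values of $b'$ in its test set. Membership in $X$ is coNP-complete for three-stage networks. For infinitely many $n$, some three-stage network of size $O(n)$ has $\operatorname{xc}(X)\ge2^{\Omega(n/\log n)}$.*

**Proof.** We construct a pool that has terminals of both signs.

Take terminals $t_+$ and $t_-$ in stage 2, with external flows $M+w_+$ and $M+w_-$. Take nodes $p$, $q$ and $v$ in stage 3. Their external flows are $-2M$, $0$, and a random variable with values $0$ and $-2M$, respectively. The arcs are as follows.

- Stage 2: $t_+\to p$, $\;t_-\to q$, $\;\text{slack}\to v$.
- Stage 3: $v\to p$, $\;q\to v$, $\;\text{slack}\to p$, $\;q\to\text{slack}$.

Let $f\ge0$ be the flow sent to $v$ in stage 2. Node $p$ can accept at most $M-w_+$ from $v$, and node $q$ can give at most $M+w_-$. The two outcomes at $v$ therefore require

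$$M-w_-\le f\le M-w_+ .$$

So feasibility implies $w_+-w_-\le0$. Conversely, if this inequality holds and $|w_+|,|w_-|\le M$, then $f=M-w_+$ works for both outcomes. The construction has both properties of a pool of range $M$, with weights $1$ and $-1$.

The proof of Proposition 5 uses only these properties. The third stages of different pools share no node except the slack node. The proof therefore applies, with all connecting arcs and nodes placed in stage 2.

Take $Z=[-1,1]$, and let $I'$ and $I''$ each consist of one of its two signed ports. Then $g'(z)=1-z^+$ and $g''(z)=1-(-z)^+$. These satisfy (2), and each minimum is attained at an endpoint. The lower bounds and the hardness in Propositions 7–9 follow as before.

For membership in coNP, apply Proposition 11 to the third stage. Once the flows of stage 2 are fixed, only the greatest and the least $b''$ need checking. Feasibility for a given $b'$ is thus a linear program of polynomial size, and an infeasible $b'$ certifies that $x\notin X$. ■
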